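# Single-Copy Tomography of Two-Dimensional Tensor Networks Needs Nearly Quadratic Memory or Superpolynomially Many Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum state tomography (QST) needs few copies when the state has a short tensor-network description. Qin and Zhu recently gave nearly linear copy bounds for projected entangled-pair states (PEPSs) and operators (PEPOs) on $n$ qudits. Their estimator uses the whole measurement record, which has $\Omega(n)$ bits per copy and hence at least quadratic length. For matrix product states of constant bond dimension, polynomially many two-outcome measurements and $O(n\log n)$ bits of memory suffice. We show that no comparable saving is possible in two dimensions. We consider worst-case recovery, to constant accuracy, of square-lattice PEPSs with fixed physical and bond dimensions of at least two. Protocols may use arbitrary adaptive single-copy measurements, unlimited computation and a free random seed, but they keep only classical information between copies. We prove that a protocol with $M$ copies needs $\Omega(n^2/\log^3(nM))$ bits of memory, although its answer can be encoded in $O(n\log n)$ bits. Conversely, $O(n^2)$ bits suffice with polynomially many copies. We also determine the cost of coarse readout: with $K$ outcomes per measurement, the optimal number of copies satisfies $\log(nM)=\Theta(\log n+\min\{\sqrt n,\ n/\log K\})$.

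**Keywords:** Quantum state tomography (QST), projected entangled-pair states (PEPSs), memory–sample trade-offs, adaptive measurements, unitary designs.

## 1 Introduction

Quantum state tomography (QST) reconstructs a density matrix from measurements on identical copies. For $n$ qudits of dimension $d$, an unstructured state requires exponentially many copies [2]. Structure can reduce this number to a polynomial. The classical side of the experiment then matters too: the detector must resolve the outcomes, and the estimator must remember what it needs from them.

In one dimension both costs are small. The sequential method of Cramer et al. [3] learns a matrix product state (MPS) one site at a time. Global measurements give polynomial Frobenius-norm guarantees for matrix product operators [4], and online gradient methods, which discard data after each update, have been analyzed from a warm start [5].

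In two dimensions, Qin and Zhu [1] give a bound of $O(ndT^4\log(1+n)/\delta^2)$ copies for recovering a projected entangled-pair state (PEPS) of bond dimension $T$ to trace-norm error $\delta$. They give a Frobenius-norm analogue for projected entangled-pair operators (PEPOs). Later work treats noisy observations [6] and general graphs [7]. The measurements in [1] have $K\ge d^n$ outcomes, and the estimator fits all the data at once. The record therefore has order $n^2\log n$ bits or more, while the model has $O(n)$ parameters. The authors propose gradient descent on the tensor factors as a next step. This raises two questions. Can such a method run online, keeping little more than its current iterate? Can it use measurements with few outcomes?

We know of no earlier superlinear memory lower bound for PEPS tomography. Quadratic bounds are known for parity learning and related problems [8–10], also when the memory is partly or wholly quantum [11, 12]. In those problems the samples are classical and the learner cannot influence them. The bounds of [13, 14] concern quantum data and restrict quantum memory, but leave classical memory free. Few-outcome measurements and statistical queries are studied in [15, 16]. The variance argument of [16], applied to a state 2-design on $\Theta(\sqrt n)$ qubits embedded in the lattice, gives a lower bound of $2^{\Omega(\sqrt n)}$ copies for small $K$. It gives nothing once $\log K\gg\sqrt n$.

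**Our contribution:** We answer both questions negatively for polynomially many copies, and we quantify how far the scheme of [1] can be improved. In the next two statements the lattice is square, $d,T\ge2$ and the accuracy are fixed, and the protocol must succeed on every PEPS. Copies are measured one at a time, and only classical information is kept between them. Computation and a random seed are free.

**Theorem 1** (informal version of Theorems 4 and 6). *Every adaptive protocol that uses $M$ copies and $S$ bits of memory satisfies*
$$S=\Omega\left(\frac{n^2}{\log^3(nM)}\right).$$
*Some protocol uses polynomially many copies and $O(n^2)$ bits.*

**Theorem 2** (informal version of Theorems 5 and 6). *If each measurement has at most $K\ge2$ outcomes and memory is unlimited, the optimal number $M^\star$ of copies satisfies*
$$\log(nM^\star)=\Theta\left(\log n+\min\left\{\sqrt n,\ \frac{n}{\log K}\right\}\right).$$
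*In particular, polynomially many copies suffice if and only if $\log K=\Omega(n/\log n)$.*

Thus, with polynomially many copies, the quadratic record and the linear readout of [1] can be shortened only by logarithmic factors. Reducing the memory to $n^{2-\epsilon}$ bits costs $2^{\Omega(n^{\epsilon/3})}$ copies.

The main obstacle to Theorem 1 is locality. The method of [9, 10] requires a fresh sample to remain unpredictable even when many bits of the secret are known. For our PEPSs, knowledge of a small patch lets the learner choose a measurement with a certain outcome. We therefore prove together that the learner knows little about the state as a whole and that its posterior on each small part stays close to the prior. The two statements are linked by an information inequality involving the memory at only two times.

Several ingredients are borrowed. Stopping a computation when it becomes too informative is the method of [9, 10], and information measures involving two memory states appear in [19]. That small random blocks can imitate a globally random state underlies [17]. The representation of circuits by PEPSs is standard [18]. Our upper bounds combine the sweep of [3] with classical shadows [20].

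### 1.1 Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms, $\mathbf I$ for the identity, $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information and $\mathrm{KL}$ for relative entropy. Logarithms have base two. The letters $c,C$ denote positive universal constants that may change between occurrences.

For real functions of independent variables $x=(U_1,\dots,U_g)$, put $\langle h,h'\rangle=\mathbb E_x hh'$ and $\|h\|^2=\langle h,h\rangle$. For $B,J\subseteq[g]=\{1,\dots,g\}$, put
$$h_B=\mathbb E[h\mid U_j,\ j\in B],\qquad h^J=\sum_{B\subseteq J}(-1)^{|J\setminus B|}h_B,\qquad h^{>}=\sum_{|J|>g/4}h^J.$$
The Efron–Stein components $h^J$ are orthogonal and sum to $h$. They satisfy $\langle f,h^J\rangle=\langle f_J,h^J\rangle$.

## 2 Preliminaries of Quantum State Tomography

### 2.1 Quantum measurements with bounded memory

A positive operator-valued measure (POVM) is a family of positive semidefinite matrices $A_k$ with sum $\mathbf I$. On a state $\rho$ it returns $k$ with probability $\operatorname{tr}(A_k\rho)$.

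**Definition 1.** An *$(M,S)$-protocol* has memory states $v_0,\dots,v_M$, each taking at most $2^S$ values, with $v_0$ fixed. At step $t=0,\dots,M-1$, it measures a fresh copy with a POVM determined by $(t,v_t)$. It then computes $v_{t+1}$ from $(t,v_t)$ and the outcome. Its output is a density matrix $\widehat\rho$ determined by $v_M$. All these rules may depend on a random seed that is independent of the state and is not counted in $S$. A *$K$-outcome protocol* has unlimited memory and uses POVMs with at most $K$ outcomes.

Workspace within a step is free, as is any list of measurement settings chosen in advance.

### 2.2 Tensor networks in two dimensions

**PEPS and PEPO.** Consider a $q\times q$ lattice with open boundary and $n=q^2\ge9$. Place at each site a tensor with one physical index of dimension $d$ and one index of dimension at most $T$ for each incident edge. Contracting the edges gives a vector $u\in\mathbb C^{d^n}$. Let $\mathbb X_T$ be the set of states $uu^\dagger$ so obtained with $\|u\|_2=1$. Each is a PEPO of bond dimension at most $T^2$. Its marginal on a region with $k$ boundary edges has rank at most $T^k$.

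A protocol *weakly recovers* $\mathbb X_T$ if
$$\mathbb E\operatorname{tr}(\widehat\rho\rho^\star)\ge1/10\qquad\text{for every }\rho^\star\in\mathbb X_T.$$
This holds whenever $\|\widehat\rho-\rho^\star\|_1\le1$, or $\|\widehat\rho-\rho^\star\|_F\le1/2$, with probability at least $1/5$.

**A ring of scrambled blocks.** Take $g$ blocks of $2s$ qubits, arranged in a ring, and set $\chi=2^s$ and $N=\chi^{2g}$. Each block has two halves of dimension $\chi$. Put the right half of each block and the left half of the next in the maximally entangled state, with projector $\Phi$. Define
$$\rho_x=U_x\Phi^{\otimes g}U_x^\dagger,\qquad U_x=U_1\otimes\cdots\otimes U_g,\tag{1}$$
where $U_j$ acts on block $j$. The $U_j$ are drawn independently from the finite, weighted, exact unitary 4-design of depth $O(s)$ given by Lemma 3 in Appendix E. In particular, $\mathbb E_x\rho_x=\mathbf I/N$.

### 2.3 Measurement settings

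Call a finitely supported distribution $\mu$ on unit vectors of $\mathbb C^N$ *isotropic* if $\mathbb E_\mu\phi\phi^\dagger=\mathbf I/N$. By the spectral theorem, every finite POVM is a coarse-graining of $\{N\mu(\phi)\phi\phi^\dagger\}$ for an isotropic $\mu$, with repeated vectors allowed. On $\rho_x$, outcome $\phi$ has probability $\mu(\phi)L_\phi(x)$, where $L_\phi(x)=N\phi^\dagger\rho_x\phi$. We split this likelihood ratio as
$$L_\phi=1+H_\phi+Y_\phi,\qquad H_\phi(x)=N\phi^\dagger U_x\left(\Phi-\mathbf I/\chi^2\right)^{\otimes g}U_x^\dagger\phi .\tag{2}$$
The term $H_\phi$ involves the entire ring. The remainder $Y_\phi$ contains everything that a local test can see.

**Theorem 3** (Likelihood ratios of the ring ensemble). *There is a universal constant $C_0$ such that the following holds when $g\ge4$, $\chi\ge(C_0g)^{16}$ and $n\ge C_0gs^2$. The qubits can be placed on the lattice, with all other sites in $|0\rangle$, so that every $\rho_x$ lies in $\mathbb X_2$ and has factors of bounded Frobenius norm.*

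*Put $\alpha=\chi^{-1/16}$ and $\beta=\chi^{-g/64}$. There is a probability vector $(w_J)_{0<|J|\le g/4}$ such that, with $\|h\|_{\rm loc}=\sum_Jw_J\|h_J\|$, the following hold for every isotropic $\mu$ and every real function $h$.*

*(a) For every unit vector $\phi$,*
$$|\langle h,L_\phi-1-L_\phi^>\rangle|\le\alpha\|h\|_{\rm loc}.$$

*(b) For every $B$ with $|B|\le g/4$,*
$$\mathbb E_\mu\langle h,L_\phi^>\rangle^2\le\beta^2\|h\|^2,\qquad \mathbb E_\mu\|(hH_\phi)_B\|^2\le\beta^2\|h\|^2.$$

*(c) If $h\ge0$, then*
$$\langle h,\mathbb E_\mu Y_\phi^2\rangle\le\alpha\|h\|_{\rm loc}+\beta\|h\|,\qquad \langle h,\mathbb E_\mu L_\phi^2\rangle\le3\|h\|_{\rm loc}+\beta\|h\|.$$

The proof is in Appendix A. In applications, $h$ is a posterior density of $x$. Since $\beta$ is exponentially small in $gs$, the bounds tolerate a posterior that carries a constant times $gs$ bits of information, provided its marginals on small sets are controlled.

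## 3 Limits of Stable Recovery from Empirical Measurements

The memory bound rests on an inequality for the information held by the protocol. Draw $x$ as in (1), let $\phi_t$ be the outcome at step $t$, and let $h_t$ be the posterior density of $x$ given the pair $(v_t,v_j)$. In its simplest form, the inequality reads
$$I(x;v_j\mid v_i)\le\sum_{t=i}^{j-1}\mathbb E\log\langle h_t,L_{\phi_t}\rangle .\tag{3}$$
While the posteriors are controlled, Theorem 3 makes each summand negligible unless $\phi_t$ falls in a set of measure $2^{-\Omega(gs)}$ determined by $(v_t,v_j)$. Because $v_j$ has only $S$ bits, this happens at about $S/(gs)$ steps at most. After truncation, each such step contributes $O(s)$ bits. So $S\ll g^2s$ keeps the information far below $gs$, and the posteriors remain controlled. Taking $s$ of order $\log(nM)$ and $g$ of order $n/s^2$ leads to our main result.

**Theorem 4** (Memory lower bound). *For all $d,T\ge2$ and $M\ge1$, every $(M,S)$-protocol that weakly recovers $\mathbb X_T$ satisfies*
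$$S\ge\frac{c\,n^2}{\log^3(nM)}.$$

Appendix B gives the proof, including the truncation omitted above. The same ensemble also constrains the detector.

**Theorem 5** (Readout lower bound). *For all $d,T,K\ge2$, every $K$-outcome protocol that weakly recovers $\mathbb X_T$ from $M\ge1$ copies satisfies*
$$\log(nM)\ge c\min\{\sqrt n,\ n/\log K\}.$$

This is proved in Appendix C. The next result shows how nearly the two bounds are attained.

**Theorem 6** (Upper bounds). *Fix $d,T\ge2$ and $\delta\in(0,1)$, and let implicit constants depend on them. Each of the following protocols achieves $\|\widehat\rho-\rho^\star\|_1\le\delta$ with probability at least $4/5$.*

*(i) For every integer $1\le\ell\le q$, there is a protocol for $\mathbb X_T$ with*
$$M=n^{O(1)}2^{O(\ell)},\qquad \log K=O(n/\ell),\qquad S=2^{O(\ell)}n\log n+O\left(n^2\log n/\ell\right).$$

*(ii) There is a two-outcome protocol for $\mathbb X_T$ with $M=2^{O(\sqrt n)}$.*

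*(iii) For MPSs of bond dimension $T$ on an open chain, there is a two-outcome protocol with $M=n^{O(1)}$ and $S=O(n\log n)$.*

Appendix D contains the proof. Parts (ii) and (iii) are versions of the method of [3] and are included for comparison.

Taking $\ell$ to be a small multiple of $\log n$ in (i) gives $M=n^{O(1)}$ and $S=O(n^2)$, which completes Theorem 1. For Theorem 2, take $\ell$ to be a large multiple of $n/\log K$, rounded up. Use (i) if $\ell\le q$, and (ii) otherwise.

**Discussion.** Consider an online method that stores a constant number of PEPSs of bond dimension $T'$ with $w$-bit entries, together with $B$ outcomes of $O(n)$ bits each. For fixed $d$, it has $S=O(nT'^4w+nB)$. By Theorem 4, it can recover all of $\mathbb X_2$ from polynomially many copies only if
$$T'^4w+B=\Omega(n/\log^3n).$$
This holds for every update rule, every adaptive choice of measurements and every initialization that does not depend on the state. It does not exclude local convergence from a supplied warm start, or methods that store the data and revisit it.

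The size of the answer does not explain the bound, since $O(n\log n)$ bits specify a PEPS to constant accuracy (Lemma 5). Large tensor entries play no role either, because the hard states meet the bounded-factor assumption of [1].

Both lower bounds also apply to PEPOs of bond dimension at least four at Frobenius error $1/2$. This includes estimators with unphysical outputs, since projecting onto the density matrices does not increase the Frobenius error.

## 4 Conclusion

For single-copy tomography of all constant-bond-dimension PEPSs to constant accuracy from polynomially many copies, the necessary classical memory lies between $\Omega(n^2/\log^3n)$ and $O(n^2)$ bits. The necessary readout is $\Theta(n/\log n)$ bits per copy. For MPSs, $O(n\log n)$ bits of memory and one bit of readout suffice. The two classes therefore differ sharply, although both have $O(n)$ parameters.

We have not closed the factor $\log^3n$ in the memory bound, and the protocol of Theorem 6(i) is not computationally efficient. Our hard states use only a sparse set of the physical sites, so the results do not address well-conditioned injective PEPSs. It also remains open whether joint measurements on a few copies, or quantum memory, can avoid the quadratic cost.

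# Appendices

## A Proof of Theorem 3

The constants $C$ below do not depend on $C_0$, which is chosen last.

**Placement on the lattice.** Put the blocks on a line in the order $1,g,2,g-1,\dots$. Each ring edge then lies in a window of three consecutive blocks. The edges split into a bounded number of groups with disjoint windows. Any permutation of the $6s$ qubits in a window takes $O(s)$ layers of neighboring swaps. We can therefore bring partners together, entangle them and move them back, preparing $\Phi^{\otimes g}$ in depth $O(s)$.

By Lemma 3, $\rho_x$ is also prepared in depth $O(s)$. Decompose the circuit into single-qubit gates and gates $\mathrm{CZ}=\sum_{i=0}^1|i\rangle\langle i|\otimes Z^i$. Its diagram is then a tensor network of bond dimension two, with bounded tensors, on a grid of $2gs$ columns and $k=O(s)$ rows. The open indices lie on the last row.

Cut this strip into pieces of $q-2k$ columns, the last possibly shorter. Place them in successive horizontal bands of height $k$, leaving margins of width $k$, and rotate every second piece by $180^\circ$. Join consecutive pieces by $k$ nested U-shaped paths of identity tensors in the margins. Fix all remaining physical indices to $|0\rangle$, and give unused edges dimension one. The construction fits if $q\ge4k$ and $k\lceil4gs/q\rceil\le q$. Both conditions follow from $n\ge C_0gs^2$.

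**A moment formula.** Let $X_0=\mathbf I/\chi^2$, $X_1=\Phi$ and $X_2=X_1-X_0$. Put
$$G_{a,\phi}(x)=N\phi^\dagger U_xX_a^{\otimes g}U_x^\dagger\phi,$$
so that $G_{0,\phi}=1$, $G_{1,\phi}=L_\phi$ and $G_{2,\phi}=H_\phi$.

For $r\le4$, averaging conjugation by $U_j^{\otimes r}$ is the orthogonal projection onto the span of the permutation operators $P_\pi$, $\pi\in\mathfrak S_r$ [22]. Their Gram matrix is $\chi^{2r}(\mathbf 1[\pi=\tau]+O(\chi^{-2}))$. Hence
$$\chi^{2r}\,\mathbb E\,U_j^{\otimes r}AU_j^{\dagger\otimes r}=\sum_{\pi,\tau}W_r(\pi,\tau)\operatorname{tr}(P_\tau^\dagger A)P_\pi,\qquad W_r(\pi,\tau)=\mathbf 1[\pi=\tau]+O(\chi^{-2}).$$
Applying this to each block gives, with $\tau_{g+1}=\tau_1$,
$$\mathbb E_x\prod_{i=1}^rG_{a_i,\phi_i}=\sum_{\vec\pi,\vec\tau\in\mathfrak S_r^g}\Theta(\vec\pi)\prod_{j=1}^gW_r(\pi_j,\tau_j)\,\omega(\tau_j,\tau_{j+1}).\tag{4}$$
Here $\Theta(\vec\pi)$ is the expectation of $\bigotimes_jP_{\pi_j}$ in $\phi_1\otimes\cdots\otimes\phi_r$, so $|\Theta|\le1$. The edge weight is
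$$\omega(\tau,\tau')=\operatorname{tr}\left[(P_\tau\otimes P_{\tau'})^\dagger(X_{a_1}\otimes\cdots\otimes X_{a_r})\right],$$
where the two permutations act on the two halves joined by the edge.

Suppose first that all $a_i\in\{0,1\}$. Purify each $X_0$ by two maximally entangled pairs. Then $\omega$ is the overlap of two products of maximally entangled pairs. It equals $1$ if the pairings agree and lies in $[0,1/\chi]$ otherwise. The pairings agree exactly when $\tau=\tau'$ and $\tau$ fixes every $i$ with $a_i=0$. By linearity, for general $a_i$,
$$\omega(\tau,\tau')=\mathbf 1[\tau=\tau']\prod_{i:a_i=0}\mathbf 1[\tau(i)=i]\prod_{i:a_i=2}\mathbf 1[\tau(i)\ne i]+O(1/\chi).\tag{5}$$
In particular,
$$\sum_{\vec\tau}\prod_j|\omega(\tau_j,\tau_{j+1})|\le24(1+C/\chi)^g\le C.\tag{6}$$

**Second moments.** Take $r=2$ and $\phi_1=\phi_2=\phi$. Replacing every $W_2$ and $\omega$ in (4) by its leading term changes the sum by at most $C[(1+C/\chi)^{2g}-1]\le Cg/\chi$. Two configurations remain, one with all permutations trivial and one with all permutations equal to the swap. Both have $\Theta=1$. Thus
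$$\mathbb E_xG_{a,\phi}G_{a',\phi}=\mathbf 1[a,a'\ne2]+\mathbf 1[a,a'\ne0]+O(g/\chi).$$
Since $Y_\phi=G_{1,\phi}-G_{0,\phi}-G_{2,\phi}$, this gives
$$\mathbb E_xY_\phi^2\le\alpha/2,\qquad \mathbb E_xL_\phi^2\le2+\alpha/2.\tag{7}$$

**Efron–Stein components.** Let $A$ and $A'$ each be a product of $k\le2$ functions $G_{a,\phi}$. We have
$$\langle A^J,A'^J\rangle=\sum_{B\subseteq J}(-1)^{|J\setminus B|}\langle A_B,A'_B\rangle.$$
In $\langle A_B,A'_B\rangle$, the two factors share $U_j$ for $j\in B$ and use independent copies elsewhere. Therefore $\langle A^J,A'^J\rangle$ is given by the right side of (4) with $r=2k$ and with $W_{2k}$ replaced by
$$W_{2k}-W_k\otimes W_k\quad(j\in J),\qquad\qquad W_k\otimes W_k\quad(j\notin J).$$
Here $W_k\otimes W_k$ is extended by zero outside the subgroup $\mathfrak S_k\times\mathfrak S_k$. For $j\in J$, the entries are
$$\mathbf 1[\pi=\tau\notin\mathfrak S_k\times\mathfrak S_k]+O(\chi^{-2}).\tag{8}$$

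First take $k=1$ and $A=A'=L_\phi$. Let $\partial J$ be the set of ring edges leaving $J$, and let $B\subseteq J$ be the set where $\tau_j$ is the swap. Then
$$\|L_\phi^J\|^2\le\sum_{B\subseteq J}(1+C\chi^{-2})^{|B|}(C\chi^{-2})^{|J\setminus B|}\chi^{-|\partial B|}.$$
Since $|\partial J|\le|\partial B|+2|J\setminus B|$, we have $\chi^{-|\partial B|}\le\chi^{-|\partial J|/2+|J\setminus B|}$. Hence
$$\|L_\phi^J\|^2\le(1+C/\chi)^g\chi^{-|\partial J|/2}\le C\chi^{-|\partial J|/2}.\tag{9}$$

Next take $k=2$, with $A=G_{a_1,\phi}G_{a_2,\phi}$ and $A'=G_{a_3,\phi'}G_{a_4,\phi'}$. Fix $\phi$ and draw $\phi'$ from $\mu$. Suppose that $m$ blocks have $\pi_j\notin\mathfrak S_2\times\mathfrak S_2$. Then there are $i\in\{1,2\}$ and $i'\in\{3,4\}$ such that $B=\{j:\pi_j(i)=i'\}$ has at least $m/4$ elements.

The number $\Theta(\vec\pi)$ is a contraction of four unit kets and four unit bras. First contract ket $i$ with bra $i'$ along their shared blocks $B$. The result has squared Frobenius norm $\operatorname{tr}(\sigma\sigma')$, where $\sigma,\sigma'$ are the marginals of $\phi,\phi'$ on $B$. Contracting two tensors along all their shared indices gives Frobenius norm at most the product of their norms. Absorbing the other six vectors one at a time therefore gives $|\Theta|^2\le\operatorname{tr}(\sigma\sigma')$. Isotropy gives $\mathbb E\sigma'=\mathbf I/\chi^{2|B|}$, so
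$$\mathbb E_{\phi'}|\Theta(\vec\pi)|\le\chi^{-m/4}.$$

For fixed $\vec\tau$, the resulting bound on the sum over $\vec\pi$ factorizes over blocks. By (8), a block in $J$ contributes at most $2\chi^{-1/4}$. A block outside $J$ contributes at most $1+C\chi^{-2}$. Using (6),
$$\mathbb E_{\phi'}|\langle A^J,A'^J\rangle|\le C(2\chi^{-1/4})^{|J|}.\tag{10}$$
For any fixed $C$, and $C_0$ large enough,
$$\sum_{|J|>g/4}C(2\chi^{-1/4})^{|J|}\le C4^g\chi^{-g/16}\le\beta^2.\tag{11}$$

**Parts (a) and (c).** Let $F$ be $\mathbb E_\mu Y_\phi^2$ or $\mathbb E_\mu L_\phi^2$. Expanding the square and averaging (10) over $\phi$ gives $\|F^J\|^2\le C(2\chi^{-1/4})^{|J|}$. By (11), $\|F^>\|\le\beta$. For $0<|J|\le g/4$, both $\|L_\phi^J\|$ and $\|F^J\|$ are at most
$$\widetilde w_J=C\chi^{-|\partial J|/4}+C(2\chi^{-1/8})^{|J|}.$$
Such a set $J$ is determined by its nonempty boundary. Therefore
$$\sum_J\widetilde w_J\le C\left[(1+2\chi^{-1/8})^g-1\right]\le Cg\chi^{-1/8}\le\alpha/2.$$
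Let $w$ be the normalization of $\widetilde w$. Part (a) follows from Cauchy–Schwarz and $\mathbb E_xL_\phi=1$. In the same way,
$$\langle h,F\rangle\le(\mathbb E_xF)(\mathbb E_xh)+(\alpha/2)\|h\|_{\rm loc}+\beta\|h\|.$$
Since $\mathbb E_xh\le\|h\|_{\rm loc}$, part (c) follows from (7).

**Part (b).** The map $h\mapsto(\langle h,L_\phi^>\rangle)_\phi\in L^2(\mu)$ has Gram kernel $\langle L_\phi^>,L_{\phi'}^>\rangle$. By the Schur test, its squared norm is at most $\sup_\phi\mathbb E_{\phi'}|\langle L_\phi^>,L_{\phi'}^>\rangle|$. Apply (10) to $L_\phi=G_{1,\phi}G_{0,\phi}$ and use (11). This proves the first inequality.

For the second, put $\Delta=NX_2^{\otimes g}$. Its partial trace over each block vanishes, and $\|\Delta\|_F^2=N(\chi^2-1)^g$. Fix $(U_j)_{j\in B}$, let $\mathbb E'$ average over the other blocks, and set $Z=\mathbb E'[hU_x\Delta U_x^\dagger]$.

Conjugation acts irreducibly on the traceless matrices of one block, a space of dimension $\chi^4-1$. By Schur orthogonality, the matrix entries of the tensor product of these representations over $j\notin B$ are orthogonal functions of mean square $(\chi^4-1)^{-(g-|B|)}$. Bessel's inequality gives
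$$\|Z\|_F^2\le\frac{N(\chi^2-1)^g}{(\chi^4-1)^{3g/4}}\,\mathbb E'h^2\le N\chi^{-g}\,\mathbb E'h^2.$$
Finally, $(hH_\phi)_B=\phi^\dagger Z\phi$, and
$$\mathbb E_\mu(\phi^\dagger Z\phi)^2\le\mathbb E_\mu\phi^\dagger Z^2\phi=\|Z\|_F^2/N.$$
Averaging over $(U_j)_{j\in B}$ completes the proof. ∎

## B Proof of Theorem 4

**Parameters.** Set
$$s=\lceil64\log(100nM)\rceil,\qquad g=\lfloor n/(C_0s^2)\rfloor.\tag{12}$$
If $g<256$, then $n^2/s^3\le C\sqrt n$. On a uniformly random basis state from $\{0,1\}^n$, the mean fidelity of any protocol is at most $2^{S-n}$. Weak recovery thus forces $S\ge n-4$, which proves the theorem in this case.

From now on, $g\ge256$, and Theorem 3 applies. Put
$$\theta=(100M)^{-2},\qquad\lambda=\log(1/\theta),\qquad\kappa=\log(1/\beta)=gs/64,\qquad\Gamma=\beta^{-1/4}.$$
Then
$$s\ge32\lambda,\qquad\alpha\le\theta^2,\qquad\kappa\ge128\lambda.\tag{13}$$
We assume
$$S\le\kappa^2/(64\lambda)\tag{14}$$
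and show that, for every seed, the mean fidelity on the ensemble (1) is below $1/10$. This suffices because $\kappa^2/(64\lambda)\ge cg^2s\ge cn^2/s^3$.

**The process.** Fix the seed. Merge outcomes that lead to the same memory state, compress each POVM to $\mathbb C^N$, and refine it as in Section 2.3. Let $z_t$ be the refined outcome at step $t$, labeled so that it determines both $v_t$ and $v_{t+1}$. Write $\mu_{v_t}$ for the isotropic distribution used at that step, and $L_z,H_z,Y_z$ for the functions (2) of outcome $z$. The joint law is
$$\mathbb P(x,z_0,\dots,z_{M-1})=\mathbb P(x)\prod_t\mu_{v_t}(z_t)L_{z_t}(x).$$
Let $\mathbb P_0$, with expectation $\mathbb E_0$, be the same law without the factors $L_{z_t}$. It describes the protocol run on $\mathbf I/N$, independently of $x$. All variables take finitely many values.

**Lemma 1** (Two-time information inequality). *Let $\mathbb Q\ll\mathbb P$ be a law of $(x,z_0,\dots,z_{b-1})$ under which $L_{z_t}(x)\le1/\theta$ for all $t<b$. Fix $i\le j\le b$. Let $h_t$ be the density, relative to the prior, of $x$ given $(v_t,v_j)$ under $\mathbb Q$. Put $\widetilde L_z=\min\{L_z,1/\theta\}$. Then*
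$$I_{\mathbb Q}(x;v_j\mid v_i)\le2\,\mathrm{KL}(\mathbb Q\|\mathbb P)+\sum_{t=i}^{j-1}\mathbb E_{\mathbb Q}\log\langle h_t,\widetilde L_{z_t}\rangle.$$

*Proof.* All informations and expectations are under $\mathbb Q$. Since $z_t$ determines $v_t$ and $v_{t+1}$, the chain rule gives
$$I(x;v_j\mid v_t)-I(x;v_j\mid z_t)=I(x;z_t\mid v_t)-I(x;z_t\mid v_t,v_j),$$
$$I(x;v_j\mid z_t)\le I(x;v_j\mid v_{t+1})+I(z_t;v_j\mid x,v_{t+1}).$$
Nonnegativity of relative entropy gives
$$I(x;z_t\mid v_t)\le\mathbb E\log\frac{\mathbb Q(z_t\mid x,v_t)}{\mu_{v_t}(z_t)}=e_t+\mathbb E\log L_{z_t}(x),\qquad e_t=\mathbb E\log\frac{\mathbb Q(z_t\mid x,v_t)}{\mathbb P(z_t\mid x,v_t)}.$$
Comparing the law of $x$ given $(z_t,v_j)$ with the density proportional to $h_t\widetilde L_{z_t}$ gives, in the same way,
$$I(x;z_t\mid v_t,v_j)\ge\mathbb E\log L_{z_t}(x)-\mathbb E\log\langle h_t,\widetilde L_{z_t}\rangle.$$
Here we used $\widetilde L_{z_t}(x)=L_{z_t}(x)$ almost surely. Combining the four relations,
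$$I(x;v_j\mid v_t)-I(x;v_j\mid v_{t+1})\le e_t+I(z_t;v_j\mid x,v_{t+1})+\mathbb E\log\langle h_t,\widetilde L_{z_t}\rangle.$$
Sum over $i\le t<j$. The left side telescopes to $I(x;v_j\mid v_i)$.

By convexity and the chain rule for relative entropy, $\sum_te_t\le\mathrm{KL}(\mathbb Q\|\mathbb P)$. Also, $v_j$ is a function of $(v_{t+1},z_{>t})$, so
$$I(z_t;v_j\mid x,v_{t+1})\le\mathbb E\log\frac{\mathbb Q(z_t\mid x,v_{t+1},z_{>t})}{\mathbb P(z_t\mid x,v_{t+1})}.$$
Under $\mathbb P$, the variables $z_t$ and $z_{>t}$ are independent given $(x,v_{t+1})$. The right sides are therefore distinct terms in the chain rule for $\mathrm{KL}(\mathbb Q\|\mathbb P)$, taken in the order $(x,v_b),z_{b-1},\dots,z_0$. Their sum is at most $\mathrm{KL}(\mathbb Q\|\mathbb P)$. ∎

**Stopping rules.** For the analysis, stop the process at time $t<M$ if any of the following holds:

- (S1) $\mathbb P(v_a,v_t\mid x)>\Gamma\,\mathbb P_0(v_a,v_t)$ for some $a\le t$.
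- (S2) $\mathbb E_{z\sim\mu_{v_t}}Y_z(x)^2>\theta$.
- (S3) $L_{z_t}(x)>1/\theta$.

Let $\mathcal G_b$ be the event that none holds at any time $t<b$. For $a\le b$ and a pair $(v_a,v_b)$ of positive $\mathbb P_0$-probability, define
$$f_{ab}(x)=\frac{\mathbb P(v_a,v_b,\mathcal G_b\mid x)}{\mathbb P_0(v_a,v_b)}.$$
For $b<M$, define $u_{ab}$ in the same way, requiring also that (S1) and (S2) do not hold at time $b$. Then $0\le u_{ab}\le\min\{f_{ab},\Gamma\}$, and
$$f_{a,b+1}=\mathbb E_0\left[u_{ab}L_{z_b}\mathbf 1[L_{z_b}\le1/\theta]\ \middle|\ x,v_a,v_{b+1}\right].\tag{15}$$
Moreover, $f_{00}=1$, and $f_{bb}=f_{0b}$ because $v_0$ is fixed. In particular, $f_{ab}\le\Gamma/\theta$ always.

**Marginals stay bounded.** We claim that
$$\mathbb E_0\|(f_{ab})_B\|^2\le4\qquad(a\le b\le M,\ |B|\le g/4).\tag{16}$$
Let $m_b$ be the maximum, over $a$ and $B$, of the square root of the left side. Drop the indicator in (15). Jensen's inequality and (2) give
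$$\left(\mathbb E_0\|(f_{a,b+1})_B\|^2\right)^{1/2}\le\left(\mathbb E_0\|(u_{ab}(1+Y_{z_b}))_B\|^2\right)^{1/2}+\left(\mathbb E_0\|(u_{ab}H_{z_b})_B\|^2\right)^{1/2}.$$
Wherever $u_{ab}(x)>0$, the function $z\mapsto1+Y_z(x)$ has $L^2(\mu_{v_b})$-norm at most $1+\sqrt\theta$. Minkowski's inequality, applied to the average over the blocks outside $B$, bounds the first term by $(1+\sqrt\theta)m_b$. Theorem 3(b) bounds the second by $\beta\Gamma\le\sqrt\theta$. Thus $m_b\le(1+2\sqrt\theta)^b\le2$, which proves (16). Consequently,
$$\mathbb E_0\|u_{ab}\|_{\rm loc}\le\mathbb E_0\|f_{ab}\|_{\rm loc}\le2.$$

**Rules (S2) and (S3) rarely apply.** Attribute a stop to the first rule that holds. By Markov's inequality and Theorem 3(c), the probability of stopping by (S3) at time $t$ is at most
$$\theta\,\mathbb E_0\left\langle u_{tt},\mathbb E_{z\sim\mu_{v_t}}L_z^2\right\rangle\le\theta(6+\beta\Gamma)\le7\theta.$$
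For (S2), use the density defined like $u_{tt}$ but with only (S1) excluded at time $t$. It is also at most $\min\{f_{tt},\Gamma\}$. The probability of stopping by (S2) at time $t$ is therefore at most $(2\alpha+\beta\Gamma)/\theta\le3\theta$.

**Rule (S1) rarely applies.** Fix $a\le b<M$ and let
$$\mathcal E=\mathcal G_b\cap\{\mathbb P(v_a,v_b\mid x)>\Gamma\,\mathbb P_0(v_a,v_b)\}.$$
Suppose that $\mathbb P(\mathcal E)\ge\theta$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. Then $\mathbb Q\le\mathbb P/\theta$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\lambda$. We will derive a contradiction.

Fix $i\le j\le b$ and define $h_t$ as in Lemma 1. Since $\mathcal E\subseteq\mathcal G_j$,
$$\mathbb Q(v_t,v_j)\,h_t\le\theta^{-1}\mathbb P_0(v_t,v_j)f_{tj}$$
pointwise in $x$. It follows that
$$\mathbb E_{\mathbb Q}\|h_t\|_{\rm loc}\le2/\theta,\qquad\mathbb E_{\mathbb Q}\|h_t\|\le\Gamma/\theta^2.\tag{17}$$

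Call an outcome $z$ *exceptional* for $(t,v_t,v_j)$ if $|\langle h_t,L_z^>\rangle|>\sqrt\beta\|h_t\|$. Pairs of zero $\mathbb Q$-probability have no exceptional outcomes. By Theorem 3(b), exceptional outcomes have $\mu_{v_t}$-measure at most $\beta$.

If $z_t$ is not exceptional, Theorem 3(a) gives
$$\log\langle h_t,\widetilde L_{z_t}\rangle\le2\left(\alpha\|h_t\|_{\rm loc}+\sqrt\beta\|h_t\|\right).$$
By (13) and (17), these steps contribute at most $6M\theta\le1$ to the sum in Lemma 1.

Each exceptional step contributes at most $\lambda$. Let $Z$ be the number of such steps. Fix a possible value $w$ of $v_j$. Under $\mathbb P$, given $x$ and the past, the probability that $z_t$ is exceptional for $(t,v_t,w)$ and has $L_{z_t}(x)\le1/\theta$ is at most $\beta/\theta$. A union bound over $w$ and over sets of $k$ times gives
$$\mathbb Q(Z\ge k)\le\theta^{-1}2^S(M\beta/\theta)^k\le2^{S+\lambda-k\kappa/2}.$$
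By (13) and (14),
$$\mathbb E_{\mathbb Q}Z\le\lceil2(S+\lambda)/\kappa\rceil+1\le\kappa/(32\lambda)+3.$$
Lemma 1 now gives $I_{\mathbb Q}(x;v_j\mid v_i)\le\kappa/32+6\lambda$. Applying this with $(i,j)=(0,a)$ and $(a,b)$, we obtain
$$I_{\mathbb Q}(x;v_a,v_b)\le\kappa/16+12\lambda.\tag{18}$$

On the other hand, the definition of $\mathcal E$ and nonnegativity of relative entropy give
$$\begin{aligned}\frac\kappa4=\log\Gamma&\le\mathbb E_{\mathbb Q}\log\frac{\mathbb P(x,v_a,v_b)}{\mathbb P(x)\mathbb P_0(v_a,v_b)}\le\mathbb E_{\mathbb Q}\log\frac{\mathbb Q(x,v_a,v_b)}{\mathbb P(x)\mathbb P_0(v_a,v_b)}\\&=I_{\mathbb Q}(x;v_a,v_b)+\mathbb E_{\mathbb Q}\log\frac{\mathbb Q(x)}{\mathbb P(x)}+\mathbb E_{\mathbb Q}\log\frac{\mathbb Q(v_a,v_b)}{\mathbb P_0(v_a,v_b)}.\end{aligned}$$
The second term is at most $\lambda$. The ratio in the third is at most $\theta^{-1}(f_{ab})_\emptyset$. By Jensen's inequality and (16), that term is at most $\log(4/\theta^2)\le3\lambda$. Together with (13) and (18), this gives
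$$\kappa/4\le\kappa/16+16\lambda\le3\kappa/16,$$
a contradiction. Hence $\mathbb P(\mathcal E)<\theta$.

**The final estimate.** There are at most $M^2$ pairs $a\le b<M$. Therefore $\mathbb P(\mathcal G_M^c)\le(M^2+10M)\theta<0.01$. Under $\mathbb P_0$, the output is independent of $x$, and $\mathbb E_x\rho_x=\mathbf I/N$ on $\mathbb C^N$. It follows that
$$\mathbb E\operatorname{tr}(\widehat\rho\rho_x)\le0.01+\mathbb E_0\left[f_{MM}\operatorname{tr}(\widehat\rho\rho_x)\right]\le0.01+\frac{\Gamma}{\theta N}<\frac1{10}.\qquad∎$$

## C Proof of Theorem 5

Choose $s$ and $g$ by (12). If $g<256$, then $s\ge c\sqrt n$ and the claim holds. Otherwise Theorem 3 and (13) apply.

Refine a $K$-outcome POVM as in Section 2.3. Let $\mathcal Z_k$ be the set of refined outcomes belonging to $k$, and put $p_0(k)=\mu(\mathcal Z_k)$. The outcome probabilities on $\rho_x$ satisfy
$$p_x(k)-p_0(k)=\mathbb E_\mu\left[\mathbf 1_{\mathcal Z_k}(Y_\phi+H_\phi)\right].$$
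Theorem 3(c) with $h=1$ gives $\mathbb E_x\mathbb E_\mu|Y_\phi|\le\sqrt{2\alpha}$. The dual form of Theorem 3(b) with $B=\emptyset$ gives $\|\mathbb E_\mu[\mathbf 1_{\mathcal Z_k}H_\phi]\|\le\beta\sqrt{p_0(k)}$. Hence
$$\mathbb E_x\sum_k|p_x(k)-p_0(k)|\le\sqrt{2\alpha}+\beta\sqrt K.\tag{19}$$

Fix the seed. Consider the hybrid experiment in which the first $t$ copies are $\mathbf I/N$ and the rest are $\rho_x$. Consecutive hybrids differ at one step, and the POVM at that step is independent of $x$. So (19) bounds the total variation distance between their joint laws of $x$ and the output. Summing over $t$,
$$\mathbb E\operatorname{tr}(\widehat\rho\rho_x)\le1/N+M\sqrt{2\alpha}+M\beta\sqrt K.$$
The first two terms total less than $1/20$, and $20M\le\beta^{-1/2}$. Weak recovery therefore forces $K\ge1/\beta$. This gives $\log K\ge gs/64\ge cn/s$, as required. ∎

## D Proof of Theorem 6

Put $\eta=\delta^2/20$ and $\gamma=\eta^2/(8n)$. Implicit constants may depend on $d,T,\delta$.

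**A sweep through a region.** Let $B_1\subset\cdots\subset B_k$ be sets of sites with $|B_i|=i$. Suppose that the marginal $\rho_i$ of $\rho^\star$ on $B_i$ has rank at most $r_i\le r$. Starting from $\Pi_0=1$, we construct projectors $\Pi_i$ on $B_i$ of rank at most $r_i$.

The operator
$$\sigma_i=(\Pi_{i-1}\otimes\mathbf I)\rho_i(\Pi_{i-1}\otimes\mathbf I)$$
has rank at most $r_i$ and acts on a known space of dimension at most $dr$. For each element $E$ of a Frobenius-orthonormal Hermitian basis of operators on this space, repeat the two-outcome measurement $\{(\mathbf I\pm E)/2\}$. By Hoeffding's inequality, $(nr)^{O(1)}$ copies give an estimate $\widehat\sigma_i$ with $\|\widehat\sigma_i-\sigma_i\|_1\le\gamma$, except with probability $1/(10n)$.

Let $\Pi_i$ project onto the top $r_i$ eigenvectors of $\widehat\sigma_i$ within this space, or onto the whole space if its dimension is smaller. Comparing with a projector of the same rank whose range contains the support of $\sigma_i$ gives
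$$\operatorname{tr}(\Pi_i\rho_i)=\operatorname{tr}(\Pi_i\sigma_i)\ge\operatorname{tr}\sigma_i-2\gamma=\operatorname{tr}(\Pi_{i-1}\rho_{i-1})-2\gamma.$$
Hence $\operatorname{tr}(\Pi_k\rho_k)\ge1-2k\gamma$. Only the outcome counts need to be stored, since they determine the projectors. They occupy $O(kr^2\log(nr))$ bits.

**Parts (ii) and (iii).** Sweep the entire system, row by row, with $r_n=1$. We may take $r=T^{4q}$ on the square lattice and $r=T$ on a chain. The output $\Pi_n$ is a pure state of fidelity at least $1-2n\gamma$. Its trace-norm error is at most $2\sqrt{2n\gamma}\le\delta$.

**Part (i).** Partition the lattice into at most $4n/\ell^2$ rectangles with sides at most $\ell$. Sweep each row by row. Every prefix has at most $4\ell$ boundary edges, so we may take $r=T^{4\ell}$.

Let $\Pi$ be the tensor product of the resulting projectors. Its rank is at most $T^{16n/\ell}$. With probability at least $9/10$, it satisfies $\operatorname{tr}(\Pi\rho^\star)\ge1-2n\gamma$. In that case, every pure state $\psi$ obeys
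$$|\operatorname{tr}(\psi\Pi\rho^\star\Pi)-\operatorname{tr}(\psi\rho^\star)|\le2\sqrt{2n\gamma}=\eta.$$

Apply to each further copy a channel that maps the range of $\Pi$ isometrically into $O(n/\ell)$ qubits and sends its orthogonal complement to one additional orthogonal state. Measure these qubits in a random Clifford basis specified by the seed, and store the outcome.

Let $\mathcal N$ be the net of Lemma 5. By Lemma 6, with probability at least $9/10$, $O(n\log n)$ such outcomes estimate $\operatorname{tr}(\psi\Pi\rho^\star\Pi)$ to within $\eta$ for all $\psi\in\mathcal N$. Output the state with the largest estimate. Its fidelity is at least $1-\eta^2-4\eta\ge1-5\eta$, so its trace-norm error is at most $2\sqrt{5\eta}=\delta$. This stage stores $O(n\log n)\cdot O(n/\ell)$ bits. ∎

## E Auxiliary Materials

Write $U^{\otimes r,r}=U^{\otimes r}\otimes\overline U^{\otimes r}$.

**Lemma 2** ([21, Theorem 5(2) and eq. (3)]). *There is a universal $\zeta<1$ with the following property. On a line of any even number of qubits, at least four, the parallel random nearest-neighbor circuit of depth $k$ satisfies*
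$$\|\mathbb E\,U^{\otimes8,8}-\mathbb E_{\rm Haar}U^{\otimes8,8}\|_{\rm op}\le\zeta^k.$$

**Lemma 3.** *For $s\ge2$, some finitely supported distribution on nearest-neighbor circuits of depth $O(s)$ on $2s$ qubits has exactly the Haar mean of $U^{\otimes r,r}$ for all $r\le4$.*

*Proof.* It suffices to treat $r=4$, since the lower orders are subrepresentations. Put $m=4^s$. Suppose that the Haar mean lies outside the convex hull of the matrices $U^{\otimes4,4}$ of depth-$k$ circuits. This hull is compact. Separation gives a real function $p(U)=\operatorname{tr}(AU^{\otimes4,4})$ that is positive on all these circuits, with Haar mean zero and Haar mean square one.

Expand $p$ in the distinct irreducible constituents of $U^{\otimes4,4}$, whose dimensions $d_\nu$ sum to at most $m^8$. By Plancherel's identity and Cauchy–Schwarz, we may choose $A$ with
$$\|A\|_1=\sum_\nu d_\nu\|\widehat p_\nu\|_1\le\Big(\sum_\nu d_\nu^2\Big)^{1/2}\le m^8.$$
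Thus $p(m^8-p)$ is nonnegative on the circuits and has Haar mean $-1$. It has the form $\operatorname{tr}(A'U^{\otimes8,8})$ with $\|A'\|_1\le2m^{16}$. Lemma 2 gives $1\le2m^{16}\zeta^k$, which is false when $k$ is a large enough multiple of $s$. For such $k$, the Haar mean is therefore a finite convex combination. ∎

**Lemma 4** (Warren [23]). *If $j\ge D$, then $j$ real polynomials of degree at most $n$ in $D$ variables realize at most $(4enj/D)^D$ sign patterns in $\{-1,1\}^j$.*

Warren's bound was applied to tensor-network models in [24]. We use it to obtain a net without any assumption on the size of the factors.

**Lemma 5.** *For $0<\eta<1$, there is a set $\mathcal N\subseteq\mathbb X_T$ with $\log|\mathcal N|\le CndT^4\log(n/\eta)$ such that every state in $\mathbb X_T$ has fidelity at least $1-\eta^2$ with some element of $\mathcal N$.*

*Proof.* Consider $k\ge2$ unit PEPS vectors at pairwise Euclidean distance at least $\eta$. A random real hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Hence some $j=\lceil2\pi\eta^{-1}\ln k\rceil$ hyperplanes give the vectors distinct strict sign patterns.

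These are signs of polynomials of degree at most $n$ in $D=2ndT^4$ real variables. If $j<D$, then $\ln k\le D$. Otherwise Lemma 4 shows that $y=(\ln k)/D$ satisfies $y\le\ln(Cny/\eta)$. In both cases, $\log k\le CD\log(n/\eta)$. A maximal separated set gives the required net. ∎

**Lemma 6** (Classical shadows [20]). *Let $O_1,\dots,O_k$ be Hermitian operators on a system of qubits with $\|O_i\|_F\le1$. Measuring $O(\eta^{-2}\log(2k))$ copies of a state $\rho$ in independent random Clifford bases suffices to estimate every $\operatorname{tr}(O_i\rho)$ to within $\eta$, with probability at least $9/10$.*
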